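\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\pr{\textnormal{pr}}
\def\var{\textnormal{var}}
\def\cov{\textnormal{cov}}
\def\cE{\mathcal{E}}
\def\cP{\mathcal{P}}
\allowdisplaybreaks

\title{\bf The cost of stratum-specific measurement errors in the binary instrumental variable model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Within a covariate stratum, the sharp bounds on the complier average causal effect under non-differential measurement errors exclude zero whenever the naive effect is nonzero. We ask how much data any valid test needs to exclude zero when the error rates may differ across $K$ equal strata. We assume a balanced recorded instrument and evaluate power at regular distributions. If the outcome may be mismeasured and the naive effects are positive and at most $\tau$, then every test needs a sample size of order at least
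\[
K+\frac{K}{\tau^2}\log\Big(1+\frac{K^{1/2}}{1+K\rho}\Big),
\]
where $\rho$ is the largest of the stratum-specific sharp lower bounds on the measurement accuracy. One test attains this order when the strata share the same observed distribution, although the sharp bounds then do not depend on $K$. Under noncompliance, a mismeasured instrument also imposes a cost of order $K^{1/2}$, whereas a mismeasured treatment imposes none. For many identical strata, one mismeasured variable and $\rho$ bounded away from zero and one, we find the exact limit of the optimal power. With a continuous covariate and unrestricted outcome error rates, power cannot exceed the level at any sample size if the naive effect is at most $1/2$ and the covariate is independent of the other recorded variables. The constant $1/2$ is sharp.

\medskip
\noindent{\bf Keywords:} Complier average causal effect; Lower bound; Misclassification; Partial identification; Power envelope
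\end{abstract}

\section{Introduction}

A binary instrument identifies the complier average causal effect under monotonicity and the exclusion restriction (Angrist et al., 1996). Jiang and Ding (2020) extend the analysis of misclassification by Bross (1954) to this model. They show that non-differential errors multiply the effect by a positive factor, and they derive sharp bounds that exclude zero. They omit covariates on the ground that their results apply stratum by stratum. Related identification results are given by Chalak (2017) for the instrument, by Ura (2018), Yanagi (2019) and Ban et al. (2026) for the treatment, and by Finkelstein et al. (2021) for the outcome.

Sharp bounds cannot be narrowed, but they need not be reachable with a sample of reasonable size. Applying the model stratum by stratum allows each hospital, interviewer or covariate cell to have its own error rates. A harmful effect in a badly measured stratum can then be hidden by a smaller beneficial effect in a well measured one. A valid test must rule this out, even when no such stratum exists. We determine the cost of doing so for equal strata, a balanced instrument and regular observed distributions. We prove a lower bound on the sample size for every number of strata and match it when the strata are identical. We then give an exact asymptotic power envelope, and a sharp threshold below which a continuous covariate makes testing impossible. To our knowledge, these are the first lower bounds for this problem.

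Robins and Ritov (1997) and Zeng et al. (2024) show that rich covariates make causal effects hard to estimate. That difficulty disappears when the assignment probabilities are known, but ours persists in a randomized experiment. Zhu (2021) studies a different obstacle to learning the sign of the complier effect, namely small violations of monotonicity.

Our tools come from signal detection. Mixture lower bounds and hyperbolic cosine statistics are developed in Ingster and Suslina (2003), and logarithmic factors like ours appear for sparse Gaussian means in Baraud (2002) and Collier et al. (2017). Our model assumes no sparsity; the effective sparsity comes from the bounds on the error rates. The exact constant uses the moment inequality of Scarf (1958). The idea of finding the least heterogeneity that can overturn the sign of a weighted effect also appears in de Chaisemartin and D'Haultf\oe uille (2020), with known weights. For the continuous covariate we use a fine-partition mixture, in the spirit of Robins and Ritov (1997) and Shah and Peters (2020).

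\section{Notation and assumptions for the stratified model}

Let $Z$, $D$ and $Y$ be the binary instrument, treatment and outcome. Let $D_z$ and $Y_z$ be the potential values under $Z=z$. Write $U=a,n,c$ for units with $(D_1,D_0)=(1,1),(0,0),(1,0)$. We record the binary vector $O=(Z',D',Y')$. A known set $\cE\subseteq\{Z,D,Y\}$ lists the variables that may be mismeasured, and the others are recorded exactly. The accuracies of the measurements are
\begin{align*}
r_D&=\pr(D'=1\mid D=1)-\pr(D'=1\mid D=0),\\
r_Y&=\pr(Y'=1\mid Y=1)-\pr(Y'=1\mid Y=0),\\
r_Z'&=\pr(Z=1\mid Z'=1)-\pr(Z=1\mid Z'=0).
\end{align*}
We call $\lambda=r_Z'r_Y$ the attenuation.

The population consists of $K$ strata of equal size. We draw $m\geq1$ independent units from each, so the sample size is $n=Km$. All probabilities, including the error rates, may depend on the stratum.

\begin{assumption}\label{a:iv}
In each stratum, (a) $0<\pr(Z=1)<1$ and $Z$ is independent of $(Y_1,Y_0,D_1,D_0)$, (b) $D_1\geq D_0$, and (c) $E(Y_1-Y_0\mid U=u)=0$ for $u=a,n$.
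\end{assumption}

\begin{assumption}\label{a:err}
In each stratum, (a) given the true variables, $Z'$, $D'$ and $Y'$ are independent and each depends only on its own true value, (b) $r_Z'$, $r_D$ and $r_Y$ are positive and $\lambda\geq\lambda_0$, and (c) $\pr(Z'=1)=1/2$.
\end{assumption}

The constant $\lambda_0\in[0,1)$ is known. The choice $\lambda_0=0$ corresponds to Jiang and Ding (2020), and a positive value represents outside knowledge about the quality of the measurements. When $Z\notin\cE$, Assumption \ref{a:err}(c) describes a balanced randomized experiment. We maintain both assumptions throughout.

Let $t_k=E(Y_1-Y_0\mid\text{stratum }k)$. The overall complier average causal effect is
\[
\tau_c=\sum_{k=1}^K t_k\Big/\sum_{k=1}^K\pr(U=c\mid\text{stratum }k),
\]
where we assume that the denominator is positive. We test $H_0:\tau_c\leq0$. A possibly randomized test has level $\alpha$ if it rejects with probability at most $\alpha$ under every population satisfying the assumptions and $H_0$. A lower confidence limit with coverage $1-\alpha$ yields such a test, so our lower bounds also restrict confidence intervals. We fix a level and a target power with $0<\alpha<\beta<1$.

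\section{Bounds on the attenuation within a stratum}

Consider one stratum, with $t=E(Y_1-Y_0)$. Let $p$ be the distribution of $O$, and write $p(d,y\mid z)=\pr(D'=d,Y'=y\mid Z'=z)$. An analysis that ignores the errors would report the proportions
\[
\pi_a=\pr(D'=1\mid Z'=0),\qquad \pi_n=\pr(D'=0\mid Z'=1),\qquad \pi_c=1-\pi_a-\pi_n
\]
and the outcome means
\begin{align*}
\mu_a&=p(1,1\mid0)/\pi_a, & \mu_1&=\{p(1,1\mid1)-p(1,1\mid0)\}/\pi_c,\\
\mu_n&=p(0,1\mid1)/\pi_n, & \mu_0&=\{p(0,1\mid0)-p(0,1\mid1)\}/\pi_c .
\end{align*}
We omit a mean when its denominator is zero. These parameters determine $p$. The naive effect is $\tau'(p)=\mu_1-\mu_0$. With $\nu_z=\pr(Y'=1\mid Z'=z)$, the observed risk difference is $\Delta(p)=\nu_1-\nu_0=\pi_c\tau'(p)$. Define
\begin{align*}
R_Y(p)&=\max(\mu_a,\mu_n,\mu_1,\mu_0)-\min(\mu_a,\mu_n,\mu_1,\mu_0),\\
R_Z(p)&=\pi_c\Big/\left[\pi_c+\min\Big\{\frac{p(1,1\mid0)}{\mu_1},\frac{p(1,0\mid0)}{1-\mu_1}\Big\}
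+\min\Big\{\frac{p(0,1\mid1)}{\mu_0},\frac{p(0,0\mid1)}{1-\mu_0}\Big\}\right].
\end{align*}

\begin{lemma}\label{l:att}
(a) For any $\cE$, we have $\Delta(p)=\lambda t$, $r_Z'\geq\pi_c$ and $r_Y\geq G(p)$, where
\[
G(p)=\max\Big\{|\Delta(p)|,\ 4\max_{z=0,1}|\cov(D',Y'\mid Z'=z)|\Big\}.
\]
(b) Suppose that $\pi_c>0$, $\mu_0,\mu_1\in(0,1)$, and $\cE=\{V\}$ with $V=Y$ or $Z$. A value $\lambda\in(0,1]$ is compatible with $p$ if and only if $\lambda\geq\rho_V(p)\equiv\max\{R_V(p),\lambda_0\}$.
\end{lemma}

The identity in (a) and the case $V=Y$ of (b) are due to Jiang and Ding (2020), who write $R_Y$ as $M_Y-N_Y$.

We evaluate power at regular distributions. Fix $\eta\in(0,1/2)$ with $\lambda_0\leq1-\eta$. Let $\cP_\eta$ contain the distributions for which $\pi_c\geq\eta$, each of $\pi_a$ and $\pi_n$ is either zero or at least $\eta$, and all the outcome means lie in $[\eta,1-\eta]$. This class allows perfect compliance, one-sided noncompliance and two-sided noncompliance. Let $\cP_\eta^+=\{p\in\cP_\eta:\tau'(p)>0\}$. We impose no regularity under $H_0$.

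Let $p_k$ be the observed distribution in stratum $k$. If every $p_k$ is in $\cP_\eta^+$, then $t_k\geq\Delta(p_k)>0$, so the sharp bounds on $\tau_c$ exclude zero. If also $p_1=\cdots=p_K=p$, then $\tau_c=\tau'(p)$ when $\cE=\{Z\}$, and the sharp bounds are $\tau'(p)\leq\tau_c\leq\tau'(p)/\rho_Y(p)$ when $\cE=\{Y\}$. Neither conclusion depends on $K$.

\section{Bounds on the sample size}\label{s:size}

First, suppose that only $D$ may be mismeasured. Then $\lambda=1$. The sample mean $\bar W$ of $W=(2Z'-1)(2Y'-1)$ has expectation $K^{-1}\sum_k\Delta(p_k)=K^{-1}\sum_kt_k$ and variance at most $1/n$. Rejecting when $\bar W>(\alpha n)^{-1/2}$ gives a test of level $\alpha$. At $(p,\ldots,p)$ with $p\in\cP_\eta^+$, its power is at least $\beta$ once $n$ exceeds a constant multiple of $1/\tau'(p)^2$, whatever the value of $K$.

Second, suppose that $Y$ or $Z$ may be mismeasured. Define
\[
m_0(K,\tau,\rho)=1+\frac1{\tau^2}\log\Big(1+\frac{K^{1/2}}{1+K\rho}\Big).
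\]
The positive constants $c$ and $C$ below depend only on $(\alpha,\beta,\eta)$.

\begin{theorem}\label{t:lower}
Let $V\in\cE\cap\{Y,Z\}$ and $p_1,\ldots,p_K\in\cP_\eta^+$. If $V=Z$, suppose that $\pi_c<1$ in every stratum. Put $\tau=\max_k\tau'(p_k)$ and $\rho=\max_k\rho_V(p_k)$. If a test of level $\alpha$ has power at least $\beta$ at $(p_1,\ldots,p_K)$, then $m\geq c\,m_0(K,\tau,\rho)$.
\end{theorem}

The bound holds at each such population separately, even for a test designed for that population. The next result shows that its order cannot be improved.

\begin{theorem}\label{t:upper}
Let $V=Y$ if $Y\in\cE$, and let $V=Z$ otherwise. For every $K$ and $m$, there is a test of level $\alpha$, not depending on $p$, whose power at $(p,\ldots,p)$ is at least $\beta$ for all $p\in\cP_\eta^+$ such that $m\geq C\,m_0\{K,\tau'(p),\rho_V(p)\}$.
\end{theorem}

Theorem \ref{t:upper} allows errors in all three variables at once. The table shows the resulting orders of the necessary and sufficient sample size for identical regular strata. The first row is the benchmark obtained from $\bar W$. The term $K$ reflects only the requirement $m\geq1$.

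\begin{center}
\begin{tabular}{lll}\hline
Possibly mismeasured & Condition & Order of $n$\\\hline
$D$ only & none & $K+1/\tau^2$\\
$Z$, but not $Y$ & $\pi_c<1$ & $K+K^{1/2}/\tau^2$\\
$Y$ & $K\geq1/\rho^2$ & $K+K^{1/2}/(\rho\tau^2)$\\
$Y$ & $2\leq K\leq1/\rho$ & $(K\log K)/\tau^2$\\\hline
\end{tabular}
\end{center}

Three consequences follow. First, the ranking of the errors differs from their ranking by bias. The error of $Z$ causes no bias within a stratum, yet it multiplies the term $1/\tau^2$ by $K^{1/2}$. The error of $D$ causes bias, yet it costs nothing here.

Second, outside knowledge does not remove the cost. The factor $K^{1/2}$ remains for every fixed $\lambda_0<1$.

Third, perfect compliance is the hardest case for a mismeasured outcome. With $\lambda_0=0$ and $\pi_c=1$, we have $\rho=\tau$, its smallest possible value. The sample size is then of order $K+K^{1/2}/\tau^3$ for $K\geq1/\tau^2$. If instead the never-takers or always-takers have outcome means well separated from those of the compliers, then $\rho$ is of order one and $\tau^3$ improves to $\tau^2$. Selection into treatment helps because an association between $D'$ and $Y'$ shows that $Y'$ is informative.

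\section{The exact power envelope with many strata}\label{s:exact}

Let $N=Km(m-1)/2$ be the number of pairs of sampled units that share a stratum. Put $\sigma^2=2\nu_1(1-\nu_1)+2\nu_0(1-\nu_0)$. Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{t:exact}
Suppose that $\cE=\{V\}$ with $V=Y$ or $Z$. Let $K\to\infty$, and let $m\geq2$ and $p\in\cP_\eta^+$ vary with $K$ so that $\rho_V(p)\to\rho\in(0,1)$ and
\[
\frac{4\rho}{(1-\rho)^2}\times\frac{N^{1/2}\Delta(p)^2}{\sigma^2}\to h\in(0,\infty).
\]
Then the supremum of the power at $(p,\ldots,p)$ over all tests of level $\alpha$ converges to $\Phi(h-z_\alpha)$.
\end{theorem}

The stratum size $m$ may be fixed or may grow at any rate. The test that attains the envelope depends on $p$, unlike the test in Theorem \ref{t:upper}.

The least favorable populations have a simple form. A fraction $1/(1+\rho)$ of the strata are measured exactly and have observed risk difference $\Delta(1+\rho)/(1-\rho)$. The others have attenuation $\rho$ and the opposite observed risk difference. The observed differences average to $\Delta$, the true effects average to zero, and the variance between strata is $4\rho\Delta^2/(1-\rho)^2$. A test can establish a positive effect only by excluding this variance.

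Without measurement errors, the usual test has approximate power $\Phi(n^{1/2}\Delta/\sigma-z_\alpha)$. For large $K$ and $m$, level $0.05$ and power $0.8$, the two formulas give sample sizes in the ratio
\begin{equation}\label{e:ratio}
0.142\,K^{1/2}(1-\rho)^2/\rho .
\end{equation}

\section{Results with a continuous covariate}\label{s:cont}

Now let $X$ be uniform on $[0,1]$, and observe $n$ independent copies of $(X,O)$. Assumptions \ref{a:iv} and \ref{a:err} hold conditional on $X=x$, with arbitrary measurable dependence on $x$. Define
\[
w_Y(p)=\pi_c-\Delta(p),\qquad w_Z(p)=p(1,0\mid0)+p(0,1\mid1).
\]

\begin{theorem}\label{t:cont}
Suppose that $\lambda_0=0$ and $\cE=\{V\}$ with $V=Y$ or $Z$. Consider the alternative under which $O$ is independent of $X$ and has distribution $p\in\cP_\eta^+$.

(a) If $\Delta(p)\leq w_V(p)$, then for every $n$, every test of level $\alpha$ has power at most $\alpha$.

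(b) There is a test of level $\alpha$, not depending on $p$, whose power tends to one as $n\to\infty$ whenever $\Delta(p)>w_V(p)$.
\end{theorem}

For $V=Y$, the condition in (b) is $\tau'(p)>1/2$. For $V=Z$, it is $p(1,1\mid1)+p(0,0\mid0)>1$, which says that the natural lower bound on the average treatment effect is positive (Balke and Pearl, 1997). When $V=Z$ and this condition fails, $\tau_c$ is point identified and positive at the alternative, but no amount of data can demonstrate it.

\section{Illustration}

The first example of Jiang and Ding (2020) compares two repair strategies for ruptured aortic aneurysm. The counts for $(D',Y')=(1,1),(1,0),(0,1),(0,0)$ are $(107,42,68,42)$ in arm $1$ and $(24,8,131,79)$ in arm $0$. Consider a hypothetical study in which every stratum has these conditional frequencies. The counts give $\tau'=0.079$, $R_Y=0.132$ and $R_Z=0.455$. The first two values are recomputed and differ from those quoted in the text of the arXiv version of that paper.

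With $\lambda_0=0$, the ratio \eqref{e:ratio} is $0.81K^{1/2}$ if $Y$ may be mismeasured and $0.09K^{1/2}$ if $Z$ may be mismeasured. If the sensitivity and specificity of $Y'$ are known to be at least $0.9$ in every stratum, then we may take $\lambda_0=0.8$, which gives $0.007K^{1/2}$. These are approximations for large $K$ and are meaningful only when they are well above one. Finally, $\Delta=0.035$ is smaller than both $w_Y=0.408$ and $w_Z=0.296$, so Theorem \ref{t:cont}(a) applies to either error.

\section{Discussion}

\subsection{Further comments on common error rates}

If $Z$ is recorded exactly and the error rates of $Y$ are known to be the same in all strata, then the test based on $\bar W$ is again valid. For identical strata and $\cE=\{Y\}$, this extra assumption leaves the sharp bounds unchanged. It nevertheless changes the required sample size by an unbounded factor. Identification analysis alone therefore does not reveal its value.

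\subsection{Further comments on heterogeneous strata}

Theorem \ref{t:lower} covers heterogeneous strata, and all our tests keep their level under arbitrary heterogeneity. The matching power guarantees require identical observed distributions. Thus identical strata are, up to constants, the easiest populations with given $\tau$ and $\rho$. We have not determined the optimal sample size at other populations or with unequal strata.

\newpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\LARGE\bf Supplementary Material\end{center}

\S\ref{p:att} proves Lemma \ref{l:att}, and \S\S\ref{p:lower}--\ref{p:cont} prove Theorems \ref{t:lower}--\ref{t:cont}. Unnumbered constants $c$ and $C$ may change from line to line. We repeatedly use the fact that every $p\in\cP_{\eta/2}$ arises from an error-free stratum, whose true proportions and means are the reported ones and whose effect is $t=\Delta(p)$.

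\section{Proof of Lemma \ref{l:att}}\label{p:att}

(a) By Assumption \ref{a:err}(a) and iterated expectations, $\Delta(p)=r_Z'r_Yt$ and $\pi_c=r_Z'r_D\,\pr(U=c)$. Also $\cov(D',Y'\mid Z')=r_Y\cov(D',Y\mid Z')$. The inequalities follow because $|t|\leq1$ and a covariance of binary variables is at most $1/4$ in absolute value.

(b) Let $V=Y$ and $b=\pr(Y'=1\mid Y=0)$. The reported proportions are the true ones, and each reported mean equals $b$ plus $r_Y$ times the true mean. Hence $r_Y$ is compatible with $p$ if and only if some interval $[b,b+r_Y]\subseteq[0,1]$ contains all the reported means. This is equivalent to $r_Y\geq R_Y(p)$.

Let $V=Z$. Write $P_z=p(\cdot,\cdot\mid z)$, and let $Q_z$ be the distribution of $(D,Y)$ given $Z=z$. Each $P_z$ is a mixture of $Q_0$ and $Q_1$. Inverting the mixtures gives
\[
Q_0=P_0-u_0(P_1-P_0),\qquad Q_1=P_1+u_1(P_1-P_0),\qquad 1+u_0+u_1=1/r_Z',
\]
where $u_z=\pr(Z\neq z\mid Z'=z)/r_Z'$. Every pair $u_0,u_1\geq0$ corresponds to an admissible distribution of $Z$ given $Z'$. The difference $Q_1-Q_0$ is a positive multiple of $P_1-P_0$, so it is positive on the cells with $d=1$ and negative on those with $d=0$. Therefore $(Q_0,Q_1)$ arises under Assumption \ref{a:iv} if and only if both are nonnegative. This says that $\pi_cu_0$ and $\pi_cu_1$ are at most the first and second minima in the definition of $R_Z$, respectively. Such a pair exists if and only if $r_Z'\geq R_Z(p)$.

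In both cases, adding the constraint $\lambda\geq\lambda_0$ completes the proof. \qed

\section{Proof of Theorem \ref{t:lower}}\label{p:lower}

Since $m\geq1$, it suffices to show that
\begin{equation}\label{e:goal}
m\geq c\,\tau^{-2}\log\{1+K^{1/2}/(1+K\rho)\}.
\end{equation}
On $\cP_\eta^+$ we have $\tau'\leq R_Y\leq1-2\eta$. If $\pi_c<1$, we also have $\eta\leq R_Z\leq1/(1+\eta^2)$. Thus $\eta\tau\leq\rho\leq1-\kappa$, where $\kappa=\eta^2/2$.

First, we define the perturbations. For $|x|\leq\eta/2$, obtain $p_k^x$ from $p_k$ by replacing $\mu_1$ with $\mu_1-x$. This changes only the cells $(Z',D',Y')=(1,1,1)$ and $(1,1,0)$. We have $p_k^x/p_k=1+xg_k$ on the support of $p_k$, where
\[
E_{p_k}(g_k)=0,\qquad E_{p_k}(g_k^2)\leq\frac{\pi_c}{2\mu_1(1-\mu_1)}\leq\frac1\eta .
\]
The formulas for $R_Y$ and $R_Z$ give $\rho_V(p_k^x)\leq\rho+L|x|$ for some $L=L(\eta)$.

Set $A=1+8/\kappa$ and $\gamma=\kappa/8$. Choose $\tau_0>0$ with $A\tau_0\leq\eta/2$ and $LA\tau_0\leq\kappa/2$, and set $K_0=2/\{\eta\gamma^2(\beta-\alpha)\}$.

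Second, we dispose of two easy cases. If $\tau>\tau_0$, then $K^{1/2}/(1+K\rho)\leq(\eta\tau_0)^{-1/2}$, and \eqref{e:goal} follows from $m\geq1$. If $\tau\leq\tau_0$ and $K<2K_0$, use the error-free population $(p_1^\tau,\ldots,p_K^\tau)$, which satisfies $H_0$. The chi-squared divergence of its sampling distribution from that of the alternative is at most $\exp(Km\tau^2/\eta)-1$. A chi-squared divergence is at least four times the squared total variation distance, and here that distance is at least $\beta-\alpha$. Hence $Km\tau^2\geq c$, which gives \eqref{e:goal} because $K$ is bounded.

Third, for $\tau\leq\tau_0$ and $K\geq2K_0$, we construct a random population. Put
\[
\lambda_*=\rho+LA\tau\leq1-\kappa/2,\qquad w=\max(\lambda_*/2,\ K_0/K)\leq1/2.
\]
Then $w\leq C(\rho+1/K)$. Draw independent Bernoulli$(w)$ variables $I_k$, and give stratum $k$ the observed distribution $p_k^{x_k}$ as follows. If $I_k=1$, take $x_k=A\tau$ and mismeasure only $V$, with attenuation $\lambda_*$. Lemma \ref{l:att}(b) permits this. If $I_k=0$, take $x_k=-wA\tau/(1-w)$ and no errors.

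Let $\pi_{c,k}$ be the value of $\pi_c$ under $p_k$, and let $\hat w=\sum_k\pi_{c,k}I_k/\sum_k\pi_{c,k}$. Then $E(\hat w)=w$ and $\var(\hat w)\leq w/(\eta K)$. By Chebyshev's inequality, $\hat w\geq(1-\gamma)w$ except with probability at most $(\beta-\alpha)/2$. On this event, $1-\hat w\leq(1+\gamma)(1-w)$. Writing $u=w(A-1)$, we obtain
\[
\frac{\sum_kt_k}{\tau\sum_k\pi_{c,k}}
\leq(1-\hat w)\Big(1+\frac{wA}{1-w}\Big)-\hat w\,\frac{A-1}{\lambda_*}
\leq(1+\gamma)(1+u)-(1-\gamma)\frac{u}{\lambda_*}.
\]
Since $u\geq4\lambda_*/\kappa$, we have $\lambda_*(1+1/u)\leq1-\kappa/4\leq(1-\gamma)/(1+\gamma)$. The last expression in the display is therefore nonpositive, and $H_0$ holds. Consequently, the test rejects with probability at most $(\alpha+\beta)/2$ under the mixture. The chi-squared divergence $\chi^2$ of the mixture from the alternative is thus at least $(\beta-\alpha)^2$.

Finally, we bound this divergence. We have $E(x_k)=0$ and $|E(x_k^j)|\leq2w(A\tau)^j$ for $j\geq2$. Let $x_k'$ be an independent copy of $x_k$, and put $a=A^2\tau^2/\eta$. The likelihood ratio for stratum $k$ has second moment
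\[
E\big[\{1+x_kx_k'E_{p_k}(g_k^2)\}^m\big]
\leq1+4w^2\sum_{j\geq2}\binom mj a^j
\leq1+2w^2(e^{ma}-1)^2,
\]
where we used $e^y-1-y\leq(e^y-1)^2/2$ for $y\geq0$. By independence across strata,
\[
\log\{1+(\beta-\alpha)^2\}\leq\log(1+\chi^2)\leq2Kw^2(e^{ma}-1)^2.
\]
Hence $ma\geq\log\{1+cK^{1/2}/(1+K\rho)\}$. The inequality $\log(1+cy)\geq c\log(1+y)$ for $c\leq1$ gives \eqref{e:goal}. \qed

\section{Proof of Theorem \ref{t:upper}}\label{p:upper}

We view distributions of $O$ as vectors indexed by the eight cells $j$. In the next two lemmas, fix a reference distribution $p\in\cP_{\eta/2}^+$, and write $\tau=\tau'(p)$, $\rho=\rho_V(p)$ and $s=1+K\rho$.

\begin{lemma}\label{l:sep}
There are $c_1,c_2\in(0,1)$, depending only on $\eta$, with the following property. For every population in $H_0$, there is a cell $j$ for which the differences $d_k=p_k(j)-p(j)$ satisfy
\begin{equation}\label{e:sep}
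\sum_{k=1}^K|d_k|\,1(|d_k|>c_1\tau)\geq c_2\tau s.
\end{equation}
\end{lemma}

\begin{proof}
We first show that $R_Y(p)\leq CG(p)$. Under $p$,
\[
\cov(D',Y'\mid Z'=0)=\pi_a(\mu_a-\nu_0),\qquad \cov(D',Y'\mid Z'=1)=\pi_n(\nu_1-\mu_n).
\]
Because $|\nu_1-\nu_0|\leq G(p)$, the means $\mu_a$ and $\mu_n$, when defined, are within $CG(p)$ of both $\nu_0$ and $\nu_1$. The identity $\nu_z=\pi_a\mu_a+\pi_n\mu_n+\pi_c\mu_z$ gives the same conclusion for $\mu_0$ and $\mu_1$.

Let $\delta_k=\|p_k-p\|_\infty$, and let $\lambda_k$ be the attenuation in stratum $k$. For a small $c_3>0$, we claim that $\delta_k\leq c_3\rho$ implies $\lambda_k\geq c_3\rho$. This is immediate if $\rho=\lambda_0$. Otherwise, Lemma \ref{l:att}(a) gives $\lambda_k\geq\pi_c(p_k)G(p_k)$ if $V=Y$, and $\lambda_k\geq\pi_c(p_k)$ if $V=Z$. Under Assumption \ref{a:err}(c), $\pi_c$ and $G$ are Lipschitz functions of the distribution. Since $\pi_c(p)\geq\eta/2$ and $G(p)\geq cR_Y(p)$, the claim follows.

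We have $|\Delta(p_k)-\Delta(p)|\leq8\delta_k$ and $\Delta(p)\geq\eta\tau/2$. Take $c_1=\eta/32$. If $\delta_k\leq c_1\tau$, then $t_k\geq\Delta(p_k)\geq\Delta(p)/2$. For any stratum, $t_k\geq-8\delta_k/(c_3\rho)$. This follows from the claim if $\delta_k\leq c_3\rho$, and from $t_k\geq-1$ otherwise. Also, $\delta_k>c_1\tau$ implies $\Delta(p)\leq\delta_k/(c_1\rho)$. Together these inequalities give
\[
t_k\geq\Delta(p)/2-C\rho^{-1}\delta_k1(\delta_k>c_1\tau).
\]
Summing over $k$ under $H_0$ yields $\sum_k\delta_k1(\delta_k>c_1\tau)\geq cK\rho\tau$. The sum is nonzero, so it also exceeds $c_1\tau$, and hence it is at least $c\tau s$. Each $\delta_k$ is attained at one of the eight cells, so some cell accounts for at least one eighth of the sum.
\end{proof}

\begin{lemma}\label{l:test}
For each $B\geq1$, there is $C_1=C_1(\alpha,\beta,\eta,B)\geq2$ with the following property. If $m\geq C_1m_0(K,\tau,\rho)$, then some test $\phi_p$ of level $\alpha$ has power at least $(1+\beta)/2$ at every $(q,\ldots,q)$ with $\|q-p\|_\infty\leq B(Km)^{-1/2}$.
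\end{lemma}

\begin{proof}
For each cell $j$ we define a statistic $T$ and a threshold. The test rejects $H_0$ when none of the eight statistics exceeds its threshold. By Lemma \ref{l:sep} and the union bound, it suffices to prove two claims, with $\epsilon=\min\{\alpha,(1-\beta)/16\}$:
\begin{itemize}
\item[(i)] under \eqref{e:sep}, $T$ exceeds its threshold with probability at least $1-\epsilon$;
\item[(ii)] if $|d_k|\leq B(Km)^{-1/2}$ for all $k$, it does so with probability at most $\epsilon$.
\end{itemize}
For unit $i$ in stratum $k$, put $\xi_{ki}=1(O_{ki}=j)-p(j)$. This variable has mean $d_k$, variance at most $1/4$, and absolute value at most one.

\emph{Case 1: $s\geq K^{1/2}$.} Use the statistic
\[
T=\sum_k\binom m2^{-1}\sum_{i<i'}\xi_{ki}\xi_{ki'}
\]
with threshold $MK^{1/2}/m$. Its mean is $S=\sum_kd_k^2$, and its variance is at most $S/m+K/m^2$. In (ii), $S\leq B^2/m$, so Chebyshev's inequality proves the claim for a large $M=M(B,\epsilon)$.

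In (i), $S\geq c_1c_2\tau^2s$. Since $\log(1+y)\geq y/2$ on $[0,1]$, we have $mS\geq c_1c_2C_1K^{1/2}/2$. For large $C_1$, the threshold is below $S/2$, and
\[
\pr(T\leq S/2)\leq4/(mS)+4K/(mS)^2\leq\epsilon .
\]

\emph{Case 2: $s<K^{1/2}$.} Put $b=c_1\tau/24$ and $y=mb^2$. By taking $C_1$ large, we can make $y$ exceed any given constant and ensure that $se^y\geq K^{1/2}$. Use the statistic
\[
T=\sum_k(J_k-1),\qquad J_k=\frac12\prod_{i=1}^m(1+b\xi_{ki})+\frac12\prod_{i=1}^m(1-b\xi_{ki})\geq0,
\]
with threshold $\theta=K^{1/2}e^{5y}$. We have
\[
1\leq E(J_k)=\{(1+bd_k)^m+(1-bd_k)^m\}/2\leq\cosh(mbd_k).
\]
Let $u_k=|d_k|/b$. If $u_k\leq4$, then $E(J_k^2)\leq(1+9b^2)^m\leq e^{9y}$. Therefore
\begin{equation}\label{e:small}
\pr\Big[\,\Big|\sum_{k:u_k\leq4}\{J_k-E(J_k)\}\Big|>\theta/2\Big]\leq4e^{-y}.
\end{equation}

In (ii), $y\geq B^2$ ensures that all $u_k\leq4$. The power series of $\cosh$ gives
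\[
E(T)\leq K[\cosh\{B(y/K)^{1/2}\}-1]\leq\cosh(By^{1/2})-1\leq e^y\leq\theta/2.
\]
Thus \eqref{e:small} proves (ii) for large $y$.

For (i), consider a stratum with $u_k>4$. Let $F_k$ be the event that $|m^{-1}\sum_i\xi_{ki}-d_k|\leq b$, which fails with probability at most $1/(4y)$. Because $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$, on $F_k$ we have
\[
J_k\geq\tfrac12e^{y(u_k-2)}\geq a_k\equiv\tfrac12e^{yu_k/2}\geq4.
\]
By Markov's inequality, with probability at least $1-1/(2y)$, the strata where $F_k$ fails account for at most half of $\sum_{k:u_k>4}a_k$. In that case,
\[
\sum_{k:u_k>4}(J_k-1)\geq\frac14\sum_{k:u_k>4}a_k
\geq\frac{ye^{6y}}{32}\sum_{k:u_k>24}u_k
\geq\frac{3c_2}{4c_1}\,yse^{6y}\geq2\theta .
\]
The second inequality uses $e^{yu/2}\geq e^{6y}yu/4$ for $u>24$, the third uses \eqref{e:sep}, and the last holds for large $y$. By \eqref{e:small} and $E(J_k)\geq1$, the other strata contribute at least $-\theta/2$ with probability at least $1-4e^{-y}$. This proves (i).
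\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Split each stratum into two samples of size $m_1=\lfloor m/2\rfloor$. Pool the first samples. Let $\tilde p$ have their empirical conditional frequencies given $Z'$, with probability $1/2$ for each arm. Suppose that $\tilde p$ is defined, belongs to $\cP_{\eta/2}^+$, and satisfies $m_1\geq C_1m_0\{K,\tau'(\tilde p),\rho_V(\tilde p)\}$. Then apply $\phi_{\tilde p}$ to the second samples. Otherwise, do not reject. Conditioning on the first samples shows that the level is $\alpha$.

Now consider the alternative $(p,\ldots,p)$. Since $K\log\{1+K^{1/2}/(1+K)\}$ is bounded away from zero, a large $C$ makes $Km_1\tau'(p)^2$ as large as we wish. By Chebyshev's inequality, there is $B=B(\beta)$ such that $\|\tilde p-p\|_\infty\leq B(Km_1)^{-1/2}$ with probability at least $(1+\beta)/2$. This error is an arbitrarily small fraction of $\tau'(p)$, and hence of $\rho_V(p)\geq\eta\tau'(p)$.

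Cells that vanish under $p$ also vanish under $\tilde p$. Among distributions with the same empty cells, all the reported parameters are Lipschitz near $p$, uniformly over $\cP_\eta$. On the event above, therefore, $\tilde p\in\cP_{\eta/2}^+$, and $\tau'$ and $\rho_V$ change by at most a factor of two. Then $m_0$ changes by at most a factor of eight, so for large $C$ the second stage is reached. Lemma \ref{l:test} shows that the overall power is at least $\beta$.
\end{proof}

\section{Proof of Theorem \ref{t:exact}}\label{p:exact}

Write $\Delta=\Delta(p)$, and define $\psi(O)=2(2Z'-1)(Y'-\nu_{Z'})$, with $\nu_z$ evaluated at $p$. Then $|\psi|\leq2$, $E_p(\psi\mid Z')=0$ and $E_p(\psi^2)=\sigma^2\geq2\eta$. Moreover, $E_q(\psi)=\Delta(q)-\Delta$ for every $q$ satisfying Assumption \ref{a:err}(c). Since $Km^2/4\leq N\leq Km^2/2$, the conditions of the theorem imply
\begin{equation}\label{e:orders}
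\Delta^2\asymp N^{-1/2},\qquad m\Delta^2\asymp K^{-1/2},\qquad n\Delta^2\asymp K^{1/2}.
\end{equation}
For independent, centered and uniformly bounded variables $\zeta_i$,
\begin{equation}\label{e:four}
E\Big\{\Big(\sum_{i<i'\leq m}\zeta_i\zeta_{i'}\Big)^4\Big\}\leq Cm^4.
\end{equation}
Indeed, twice the inner sum is $(\sum_i\zeta_i)^2-\sum_i\zeta_i^2$, and $E\{(\sum_i\zeta_i)^8\}\leq Cm^4$.

\subsection{No test exceeds the envelope}

Define $p^{[x]}=p(1+x\psi/\sigma^2)$. For $x=O(\Delta)$, this distribution has balanced arms and the same empty cells as $p$. It belongs to $\cP_{\eta/2}$ for large $K$, with $\Delta(p^{[x]})=\Delta+x$ and $\rho_V(p^{[x]})\to\rho$.

Fix $A>(1+\rho)/(1-\rho)$. Independently for each stratum, take the observed distribution $p^{[x_k]}$, where $\Delta+x_k=\pm A\Delta$ with probabilities $(1\pm1/A)/2$. Then $E(x_k)=0$ and $E(x_k^2)=v_A\equiv(A^2-1)\Delta^2$. Use no errors in the positive strata, and use attenuation $\rho_V(p^{[x_k]})$ in the negative ones. The variables $t_k/\Delta$ are independent and bounded, and their common mean converges to
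\[
\{(A+1)-(A-1)/\rho\}/2<0 .
\]
Hence $H_0$ holds with probability tending to one, and a test of level $\alpha$ rejects with probability at most $\alpha+o(1)$ under the mixture.

The likelihood ratio of the mixture to the alternative is $\Lambda=\prod_k\Lambda_k$, where
\[
\Lambda_k=E_{x_k}\prod_i(1+x_k\psi_{ki}/\sigma^2)=1+Q_k+e_k,\qquad
Q_k=\frac{v_A}{\sigma^4}\sum_{i<i'}\psi_{ki}\psi_{ki'} .
\]
Here $\psi_{ki}=\psi(O_{ki})$, and $e_k$ collects the products of three or more factors. Under the alternative, distinct products are orthogonal. Thus $E(e_k)=0$ and, by \eqref{e:orders},
\[
E(e_k^2)=\sum_{j\geq3}\binom mj\frac{\{E(x_k^j)\}^2}{\sigma^{2j}}\leq\sum_{j\geq3}\Big(\frac{4A^2m\Delta^2}{\sigma^2}\Big)^j=O(K^{-3/2}).
\]
Therefore $\sum_ke_k$ and $\sum_ke_k^2$ converge to zero in probability.

The $Q_k$ are independent and centered. Their total variance is $Nv_A^2/\sigma^4\to h_A^2$, where $h_A=h(A^2-1)(1-\rho)^2/(4\rho)$. By \eqref{e:orders} and \eqref{e:four}, $\sum_kE(Q_k^4)=O(1/K)$. It follows that $\sum_kQ_k$ is asymptotically normal, and that $\sum_kQ_k^2\to h_A^2$ and $\max_k|Q_k|\to0$ in probability. A second-order expansion of $\log\Lambda_k$ shows that $\Lambda$ converges in distribution to $\Lambda_\infty=\exp(h_A\zeta-h_A^2/2)$, with $\zeta$ standard normal.

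For any test $\phi$ and any $a>0$, we have $\phi\leq a\phi\Lambda+(1-a\Lambda)_+$. The limit superior of the power is thus at most $a\alpha+E\{(1-a\Lambda_\infty)_+\}$. Choose $a$ so that $a\Lambda_\infty<1$ exactly when $\zeta<h_A-z_\alpha$. The bound becomes $\Phi(h_A-z_\alpha)$. Letting $A$ decrease to $(1+\rho)/(1-\rho)$ gives $h_A\to h$.

\subsection{A test that attains the envelope}

Fix $0<\gamma<\min(\rho,1/3)$, and put
\[
g=\frac{(1-3\gamma)(\rho-\gamma)}{1-\rho+\gamma},\qquad v_\gamma=4g(1-2\gamma+g)\Delta^2 .
\]
As $\gamma\to0$, $v_\gamma/\Delta^2\to4\rho/(1-\rho)^2$. Let $\boldsymbol\xi_{ki}$ be the vector of cell indicators of $O_{ki}$ minus $p$, and define
\[
\hat S=N^{-1}\sum_k\sum_{i<i'}\boldsymbol\xi_{ki}^{\mathrm T}\boldsymbol\xi_{ki'},\qquad
\hat v=N^{-1}\sum_k\sum_{i<i'}\psi_{ki}\psi_{ki'} .
\]
Reject $H_0$ when all three of the following inequalities hold:
\begin{equation}\label{e:rule}
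\bar W\geq(1-\gamma)\Delta,\qquad \hat S\leq\Delta^{3/2},\qquad \hat v\leq v_\gamma-z_\alpha\sigma^2N^{-1/2}.
\end{equation}
With $\Delta_k=\Delta(p_k)$, the three statistics have means
\[
\bar\Delta=K^{-1}\sum_k\Delta_k,\qquad S=K^{-1}\sum_k\|p_k-p\|_2^2,\qquad v=K^{-1}\sum_k(\Delta_k-\Delta)^2 .
\]
Also $\var(\bar W)\leq1/n$ and $\var(\hat S)\leq C(S/n+1/N)$.

Whenever $S\to0$, centering each $\psi_{ki}$ at its mean gives
\begin{equation}\label{e:hoeff}
\hat v=v+O_P\{(v/n)^{1/2}\}+\sigma^2N^{-1/2}\zeta_K,
\end{equation}
where $\zeta_K$ is asymptotically standard normal. To see this, note that the linear part has variance at most $16v/n$. The quadratic part has variance $(NK)^{-1}\sum_k\{\var_{p_k}(\psi)\}^2=\{\sigma^4+o(1)\}/N$, and \eqref{e:four} verifies Lyapunov's condition.

Under the alternative, $S=v=0$ and $\bar\Delta=\Delta$. By \eqref{e:orders}, the first two inequalities in \eqref{e:rule} hold with probability tending to one. The power therefore tends to $\Phi(h_\gamma-z_\alpha)$, where $h_\gamma=\lim N^{1/2}v_\gamma/\sigma^2$ converges to $h$ as $\gamma\to0$.

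For the level, take any sequence of populations in $H_0$. Along a subsequence with $\bar\Delta<(1-2\gamma)\Delta$ or $S>2\Delta^{3/2}$, Chebyshev's inequality and \eqref{e:orders} show that the rejection probability tends to zero. We may thus assume that $\bar\Delta\geq(1-2\gamma)\Delta$ and $S\leq2\Delta^{3/2}$.

There is $\epsilon>0$ such that, for large $K$, $\|p_k-p\|_2\leq\epsilon$ implies $\lambda_k\geq\rho-\gamma$. This follows from Lemma \ref{l:att}(b). For $V=Z$, the function $R_Z$ is Lipschitz near $p$. For $V=Y$, $R_Y(p_k)$ is at least the range of those means that are defined at $p$, and these are Lipschitz near $p$. Both statements hold uniformly over $\cP_\eta$.

Write $\Delta_k^-=\max(-\Delta_k,0)$. Using $t_k=\Delta_k/\lambda_k$ for strata within distance $\epsilon$ of $p$, and $t_k\geq\Delta_k-2$ for the others, we have
\[
t_k\geq\Delta_k-\{(\rho-\gamma)^{-1}-1\}\Delta_k^--2\|p_k-p\|_2^2/\epsilon^2 .
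\]
Average over $k$ and use $H_0$ and $S=o(\Delta)$. For large $K$, this gives $K^{-1}\sum_k\Delta_k^-\geq g\Delta$. By the Cauchy--Schwarz inequality,
\[
v\geq K^{-1}\sum_k\Delta_k^2-\bar\Delta^2\geq\Big(K^{-1}\sum_k|\Delta_k|\Big)^2-\bar\Delta^2
\geq(\bar\Delta+2g\Delta)^2-\bar\Delta^2\geq v_\gamma .
\]
In particular $nv\to\infty$, so the middle term of \eqref{e:hoeff} is $o_P(v)$. Since $v\geq v_\gamma$ and $N^{1/2}v_\gamma$ is bounded, the third inequality in \eqref{e:rule} holds with probability at most $\alpha+o(1)$.

The sequence of populations was arbitrary, so the supremum $\alpha_K$ of the rejection probability over $H_0$ is at most $\alpha+o(1)$. Multiplying the test by $\min(1,\alpha/\alpha_K)$ gives level $\alpha$ without changing its limiting power. Letting $\gamma\to0$ completes the proof. \qed

\section{Proof of Theorem \ref{t:cont}}\label{p:cont}

(a) Write $w=w_V(p)$ and $\Delta=\Delta(p)$, so that $0<\Delta\leq w<1$. We construct two kinds of strata. The first has only compliers, with $Y_1=0$ and $Y_0=1$, so its effect is $t=-1$. In it, $V$ is measured with a small accuracy $r>0$. Let $q_r$ be its observed distribution, and let $q_0=\lim_{r\to0}q_r$. The second kind is error-free, with observed distribution $q_*$.

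If $V=Y$, let $\theta=\mu_0/\{1-\tau'(p)\}\in(0,1)$, and take $\pr(Y'=1\mid Y=y)=\theta+ry$ in the first kind. The second kind contains always-takers, never-takers and compliers in the proportions $\pi_a:\pi_n:\Delta$. The first two groups have means $\mu_a$ and $\mu_n$, and the compliers have $Y_1=1$ and $Y_0=0$.

If $V=Z$, let $\theta=p(1,0\mid0)/w$, and take $\pr(Z=1\mid Z'=z)=(1-r)\theta+rz$ in the first kind. The second kind contains always-takers with outcome one, never-takers with outcome zero, and compliers with means $(\mu_1,\mu_0)$, in the proportions $\pi_a\mu_a:\pi_n(1-\mu_n):\pi_c$.

In both cases, the listed proportions sum to $1-w$, and comparing cells gives $p=wq_0+(1-w)q_*$. The second kind has effect $\Delta/(1-w)$.

Divide $[0,1]$ into $J$ equal intervals. Independently make each interval of the first kind with probability $w+r$, and of the second kind otherwise. The expected effect of an interval is less than $\Delta-w-r<0$, so $H_0$ holds with probability tending to one as $J\to\infty$.

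The $n$ sampled covariates fall in distinct intervals with probability at least $1-n^2/J$. Given any such covariates, the $O_i$ are independent under the mixture, with common distribution $p_r=(w+r)q_r+(1-w-r)q_*$. Let $J\to\infty$. A test of level $\alpha$ must then reject with probability at most $\alpha$ when $O$ is independent of $X$ and has distribution $p_r$. As $r\to0$, $p_r\to p$, and the $n$-fold product distributions converge in total variation. This proves (a).

(b) Every stratum with observed distribution $q$ satisfies $\Delta(q)-w_V(q)\leq t$. If $V=Y$, the left side is $2\lambda t-\pi_c$, and the inequality follows from $(2\lambda-1)t\leq|t|\leq\pi_c$. If $V=Z$, the left side is $q(1,1\mid1)+q(0,0\mid0)-1$. In the notation of \S\ref{p:att}, Assumption \ref{a:iv} gives $Q_1(1,1)\geq Q_0(1,1)$ and $Q_0(0,0)\geq Q_1(0,0)$. Since each arm of $q$ is a mixture of $Q_0$ and $Q_1$, the left side is at most
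\[
Q_1(1,1)+Q_0(0,0)-1\leq\pr(Y=1\mid Z=1)+\pr(Y=0\mid Z=0)-1=t .
\]
Moreover, $\Delta(q)-w_V(q)=E_q(f_V)$, where
\[
f_Y=(2Z'-1)(4Y'-2D'-1),\qquad f_Z=2\times1(Z'=D'=Y')-1 .
\]
Thus $E(f_V)\leq0$ under $H_0$, and $|f_V|\leq3$. Reject when the sample mean of $f_V$ exceeds $3(\alpha n)^{-1/2}$. Chebyshev's inequality gives the level, and the law of large numbers gives the power. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Angrist, J. D., G. W. Imbens, and D. B. Rubin (1996). Identification of causal effects using instrumental variables. \emph{J. Am. Statist. Assoc.} 91, 444--455.

Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{J. Am. Statist. Assoc.} 92, 1171--1176.

Ban, K., D. K\'edagni, and S. Acerenza (2026). Local average and marginal treatment effects with a misclassified treatment. arXiv:2105.00358, version of June 2026.

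Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8, 577--606.

Bross, I. (1954). Misclassification in $2\times2$ tables. \emph{Biometrics} 10, 478--486.

Chalak, K. (2017). Instrumental variables methods with heterogeneity and mismeasured instruments. \emph{Econometric Theory} 33, 69--104.

Collier, O., L. Comminges, and A. B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45, 923--958.

de Chaisemartin, C. and X. D'Haultf\oe uille (2020). Two-way fixed effects estimators with heterogeneous treatment effects. \emph{Am. Econ. Rev.} 110, 2964--2996.

Finkelstein, N., R. Adams, S. Saria, and I. Shpitser (2021). Partial identifiability in discrete data with measurement error. arXiv:2012.12449.

Ingster, Y. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. New York: Springer.

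Jiang, Z. and P. Ding (2020). Measurement errors in the binary instrumental variable model. \emph{Biometrika} 107, 238--245. arXiv:1906.02030.

Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statist. Med.} 16, 285--319.

Scarf, H. (1958). A min-max solution of an inventory problem. In \emph{Studies in the Mathematical Theory of Inventory and Production}, 201--209. Stanford University Press.

Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.

Ura, T. (2018). Heterogeneous treatment effects with mismeasured endogenous treatment. \emph{Quantitative Economics} 9, 1335--1370.

Yanagi, T. (2019). Inference on local average treatment effects for misclassified treatment. \emph{Econometric Reviews} 38, 938--960.

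Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhu, Y. (2021). Phase transition of the monotonicity assumption in learning local average treatment effects. arXiv:2103.13369.

\endgroup
\end{document}
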